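# THE FORBES–LAURITZEN CONJECTURE HOLDS FOR ALMOST ALL COLOURED GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coloured Gaussian graphical model on $p$ variables with $d$ colour classes can be fitted by score matching from $n\le p$ observations only if $d\le n(2p-n+1)/2$. Forbes and Lauritzen conjectured that this count is also sufficient. Counterexamples are known, the smallest on four vertices. We prove that they are exceptional: among the coloured graphs with $p$ vertices and $d$ classes, the proportion of counterexamples tends to zero as $p\to\infty$, uniformly over all $n$ and $d$ that satisfy the count, equality included. Thus the number of parameters determines the exact score matching threshold of almost every coloured graph. For $n\ge2$ the result holds with any prescribed vertex colouring. With distinct vertex colours and $n\geq2$, it also holds among the edge colourings of any one graph that is $10n(n-1)\lceil(\log p)^6\rceil$-connected. Finally, the conjecture holds without exception when no row of the concentration matrix has more than $(p-n+2)/4$ constrained entries.

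## 1. Introduction

**Linear concentration models and score matching.** Let $L\subseteq\mathrm{Sym}_p(\mathbb R)$ be a linear space of concentration matrices, and let the columns of $X\in\mathbb R^{p\times n}$ be the observations. The score matching estimator of Forbes and Lauritzen [6] exists exactly when no nonzero $K\in L$ satisfies $KX=0$. If this holds for one sample then it holds for almost every sample, and $L$ is called *$n$-estimable*. In that case the maximum likelihood estimator also exists almost surely [6, Proposition 3]. The least such $n$ is the *score matching threshold* of $L$.

Put $T_k=k(k+1)/2$ and, for $1\le n\le p$,
$$\beta(p,n)=T_p-T_{p-n}=\frac{n(2p-n+1)}2 .$$

**Proposition 1.1** ([6, Proposition 4]). *An $n$-estimable space has dimension at most $\beta(p,n)$.*

**Coloured graphs.** A *coloured graph* is a simple graph on $p$ labelled vertices, with a partition $\mathcal N$ of its vertices and a partition $\mathcal E$ of its edges. Its model $S(\mathcal N,\mathcal E)$, the RCON model of Højsgaard and Lauritzen [10], consists of the symmetric matrices that vanish at non-edges and are constant on each class. It has dimension $d=|\mathcal N|+|\mathcal E|$. The *Forbes–Lauritzen conjecture* [6] says that $d\le\beta(p,n)$ implies $n$-estimability for these models.

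**What is known.** The conjecture holds for $n=p-1$ [6, Proposition 5]. Gross and Sullivant [8] showed that an uncoloured graph is $n$-estimable if and only if its edges are independent in the generic rigidity matroid of dimension $n-1$, and they gave counterexamples. The paper [13] finds the smallest coloured counterexamples and shows that imposing the count on every induced subgraph does not repair the conjecture. Its census on four vertices reports 20 failures among 17,783 cases tested. This suggests asking whether failure stays rare as $p$ grows.

For a *generic* subspace $L$ the count is exact, by Bernstein, Gortler and Theran [2]. That theorem does not apply to coloured graphs, which give finitely many subspaces with 0/1 bases of disjoint supports. Results on the rigidity of random graphs, such as [15], concern singleton classes. The survey [1] asks for ways to bound the thresholds of RCON models, and Homs, Kuznetsova and Stolz [11] develop geometric and computational methods for individual coloured graphs.

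**Results.** We show that the conjecture is true for almost all coloured graphs, with no slack in the count.

- Theorem 3.1: uniformly over $1\le n\le p$ and $1\le d\le\beta(p,n)$, all but a proportion $o(1)$ of the coloured graphs with $p$ vertices and $d$ classes are $n$-estimable. The exceptional proportion is also $O(\sqrt{n/p})$. Corollary 3.3 gives the exact score matching threshold of almost every coloured graph, and an upper bound for its maximum likelihood threshold.
- Theorem 3.2: the same holds with the vertex colouring prescribed, provided that $n\ge2$ or $|\mathcal N|\le p/2$.
- Theorem 4.2: the count is sufficient for *every* coloured graph with at most $(p-n+2)/4$ zero or tied entries in each row.
- Theorem 6.1: for $n\ge2$ and distinct vertex colours, the count is sufficient for almost all edge colourings of any graph with $(\log p)^6$ edge-disjoint spanning subgraphs that are rigid in dimension $n-1$. This includes sparse graphs, whereas Theorem 3.1 averages over all underlying graphs.

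The proof of Theorem 3.1 depends on the ratio $n/p$. When it is near one, a dimension count suffices. When it is near zero, the classes are large and we redistribute edges among a few of them. This follows the strategy of Komlós [12] for singularity of random matrices, with switchings in the spirit of Cook [4].

In between, a typical class has bounded size and provides little randomness. There we first show that the kernel of $K\mapsto KX$ on $L$ has dimension $o(p^2)$. For this we borrow an argument of Kudekar et al. [14] on erasure codes and a pinning lemma of the kind used in [3]. A drift argument, which turns singleton classes into pairs, improves $o(p^2)$ to $O(1)$. Finally, planting one large class hardly changes the distribution of the colouring, and this improves $O(1)$ to zero.

**Organisation.** Section 2 translates the problem into one about random partitions. Section 3 states the main theorems and reduces them to three ranges of $n/p$, which are treated in Sections 4, 5 and 7. Section 6 deals with a fixed graph. Section 8 lists the results used without proof, and Section 9 contains open questions.

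## 2. Preliminaries

**A generic sample.** Throughout, $1\le n\le p$, $r=p-n$ and $\beta=\beta(p,n)$. The letters $c,C$ denote positive absolute constants. Fix $X\in\mathbb R^{p\times n}$ with algebraically independent entries and rows $x_1,\dots,x_p$. Put
$$\mathcal K=\{K\in\mathrm{Sym}_p: KX=0\},\qquad \mathcal T=\{XY^{\mathsf T}+YX^{\mathsf T}:Y\in\mathbb R^{p\times n}\}.$$
These are orthogonal complements for the trace form, of dimensions $T_r$ and $\beta$. A symmetric matrix lies in $\mathcal T$ exactly when its bilinear form vanishes on the orthogonal complement of the columns of $X$. We have $XY^{\mathsf T}+YX^{\mathsf T}=0$ only when $Y$ is $X$ times a skew-symmetric matrix. A space $L$ spanned by rational matrices is $n$-estimable if and only if $L\cap\mathcal K=0$.

**Partitions, stresses and flexes.** A *configuration* is a set $\Omega$ of $m$ points, with vectors $(v_e)_{e\in\Omega}$ of sum zero in a real space $Q$ of dimension $b$. Write $v_A=\sum_{e\in A}v_e$. For a partition $\pi$ of $\Omega$ into $q$ blocks, let $B(\pi)$ be the span of the $v_A$, $A\in\pi$, and put
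$$\nu(\pi)=q-1-\dim B(\pi),\qquad \varphi(\pi)=b-\dim B(\pi).$$
Both are nonnegative, and
$$\varphi(\pi)-\nu(\pi)=b+1-q. \tag{1}$$
A *stress* of $\pi$ is a function $K:\Omega\to\mathbb R$, constant on blocks, with $\sum K_ev_e=0$. The stresses modulo constants have dimension $\nu(\pi)$. For $F\in Q^*$ write $F_e=F(v_e)$. We call $F$ a *flex* of $\pi$ if it sums to zero on each block. The flexes have dimension $\varphi(\pi)$.

Suppose a block $U$ of $\pi$ is split into $A$ and $U\setminus A$. If $v_A\notin B(\pi)$, then $\varphi$ falls by one and $\nu$ is unchanged. Otherwise $\nu$ rises by one and $\varphi$ is unchanged, and we call the split *idle*. A split is idle exactly when some stress of the finer partition takes different values on $A$ and $U\setminus A$.

Now fix a vertex partition $\mathcal N$ with $k$ classes, and let $L_0$ be its space of diagonal matrices. Then $L_0\cap\mathcal K=0$. The *standard configuration* has
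$$Q=\mathrm{Sym}_p/(\mathcal K+L_0),\qquad b=\beta-k,\qquad m=\tbinom p2+1.$$
Its points are the pairs $uw$ of distinct vertices, with $v_{uw}$ the image of $(E_{uw}+E_{wu})/2$, and one further point $*$, with $v_*=-\sum v_{uw}$.

Coloured graphs with vertex partition $\mathcal N$ and $t$ edge classes correspond bijectively to partitions $\pi$ of $\Omega$ into $q=t+1$ blocks: the pairs in the block of $*$ are the non-edges. A stress normalised by $K_*=0$ is the off-diagonal part of a unique matrix in $S(\mathcal N,\mathcal E)\cap\mathcal K$. So *the count reads $q\le b+1$, and $n$-estimability reads $\nu(\pi)=0$.* We identify $Q^*$ with $\mathcal T\cap L_0^\perp$, so that $F_{uw}$ is a matrix entry.

**Lemma 2.1.** *In the standard configuration, a nonconstant stress differs from any given real number at no fewer than $n^2/4$ points.*

*Proof.* Normalise $K_*=0$ and regard $K$ as a nonzero matrix with $KX=0$. Any $n$ rows of $X$ are independent, so a nonzero row of $K$ has at least $n+1$ nonzero entries. By symmetry $K$ is nonzero at no fewer than $n(n+1)/2$ pairs.

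If $a\ne0$, every row of $(K-a\mathbf 1\mathbf 1^{\mathsf T})X$ equals $-a\sum_u x_u$, which is not in the span of any $n-1$ rows of $X$. So each row of $K$ differs from $a$ in at least $n-1$ off-diagonal places. Together with $*$, this gives at least $1+p(n-1)/2\ge n^2/4$ points. □

**Random partitions.** Let $\pi_q$ be a uniformly random partition of $\Omega$ into $q$ blocks. We obtain it from a uniformly random surjection $\Omega\to\{1,\dots,q\}$, whose values are called *labels* and whose fibres are $A_1,\dots,A_q$.

**Lemma 2.2.**

1. *Among $s$ given points, the number that lie in the block of another given point is stochastically at most $\mathrm{Bin}(s,1/q)$.*
2. *A given set of $s$ points meets fewer than $\min(q,s)/100$ blocks with probability at most $e^{-s}$.*
3. *Let $q\le b+1$, and let $q'$ be the largest multiple of $q$ not exceeding $b+1$. Then $q'\ge(b+1)/2$ and*
$$\Pr(\nu(\pi_q)>0)\le\Pr(\nu(\pi_{q'})>0)+2q'e^{-m/q'}.$$

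*Proof.* Reveal labels one point at a time. Given the labels of all other points, the label of a point is either uniform or forced to be one that appears nowhere else. So each label already seen has conditional probability at most $1/q$, which gives (1).

In the event of (2), at least $s/2$ points repeat a label at a time when fewer than $q/100$ labels have been seen. This has probability at most $2^s100^{-s/2}\le e^{-s}$.

For (3), take a uniformly random map from $\Omega$ to $\{1,\dots,q\}\times\{1,\dots,q'/q\}$. The map and its first coordinate are each within $q'e^{-m/q'}$ of a uniform surjection in total variation, and merging blocks does not increase $\nu$. □

**Two lemmas on random sums.** The first is a form of Halász's inequality [9]; the proof by Hölder's inequality is also known, see [5].

**Lemma 2.3.** *Suppose a finite family of real vectors contains $g$ disjoint linearly independent subfamilies of size $h$. Select each vector independently with probability $\theta\in(0,1/2]$. Then the selected vectors sum to zero with probability at most $(\theta g)^{-h/2}$.*

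*Proof.* Identify the group generated by the vectors with $\mathbb Z^D$. The probability is the integral over $\xi\in(\mathbb R/\mathbb Z)^D$ of $\prod_v(1-\theta+\theta e^{2\pi i\langle v,\xi\rangle})$. Take absolute values, discard the factors outside the $g$ subfamilies, and apply Hölder's inequality. Within one subfamily the $\langle v,\xi\rangle$ are independent and uniform. The result is the $h$th power of
$$\int_{-1/2}^{1/2}|1-\theta+\theta e^{2\pi ix}|^g\,dx\le\int_{\mathbb R}e^{-4\theta gx^2}dx\le(\theta g)^{-1/2}.\qquad\square$$

The second is a version of the pinning lemma, compare [3].

**Lemma 2.4.** *Fix a subspace $B_0$, and list a family of at least $N+R$ vectors in uniformly random order. Independently choose $\tau$ uniformly from $\{0,\dots,N-1\}$. Let $B$ be spanned by $B_0$ and the first $\tau$ vectors. With probability at least $1-R^2/N$, those of the next $R$ vectors that lie outside $B$ are linearly independent modulo $B$.*

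We call the first $\tau$ points *pins*, and we call a point *frozen* if its vector lies in $B$.

*Proof.* Let $f(i)$ be the probability that vector $i+1$ is in the span of $B_0$ and the first $i$ vectors. If the conclusion fails, then for some $l\le R$ vector $\tau+l$ is in the span of $B_0$ and its predecessors but not in $B$. By symmetry this has probability $\mathbb E[f(\tau+l-1)-f(\tau)]$, which telescopes to at most $(l-1)/N$. Sum over $l$. □

## 3. Almost all coloured graphs

**Theorem 3.1.** *There are a sequence $\varepsilon_p\to0$ and a constant $C$ with the following property. Let $1\le n\le p$ and $1\le d\le\beta(p,n)$. Among the coloured graphs with $p$ vertices and exactly $d$ colour classes, the proportion that are not $n$-estimable is at most $\min\{\varepsilon_p,\ C\sqrt{n/p}\}$.*

**Theorem 3.2.** *A bound of the same form holds among the coloured graphs with a prescribed vertex partition into $k$ classes and exactly $t$ edge classes, where $0\le t\le\binom p2$ and $k+t\le\beta(p,n)$, provided that $n\ge2$ or $k\le p/2$.*

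*Proof of Theorem 3.2.* Estimability persists when $n$ increases, so we may take $n$ minimal subject to the hypotheses. Then
$$n\le2\qquad\text{or}\qquad k+t>\beta(p,n-1). \tag{2}$$

Suppose first that $n\le cp$ with $c$ small. If $n\ge3$, then (2) gives $q=t+1\ge np/6$. If $n\le2$, then $np/3\le b+1\le2p$, and Lemma 2.2(3) lets us assume $q\ge np/6$ at a cost exponentially small in $p$. Proposition 5.3 now gives the bound $C\sqrt{n/p}$. For $n>cp$ that bound is trivial once $C$ is large.

If no sequence $\varepsilon_p$ existed, there would be instances with $p\to\infty$, with $n/p$ tending to some $\alpha\in[0,1]$, and with failure probability bounded away from zero. The case $\alpha=0$ has just been excluded. If $\alpha=1$, then (2) gives $T_p-k-t<T_{r+1}$, and Proposition 4.3 applies. If $0<\alpha<1$, then (2) gives $b-p<q\le b+1$, and Proposition 7.1 applies. □

*Proof of Theorem 3.1.* Condition on the vertex partition and use Theorem 3.2. It remains to show that $k>p/2$ is exponentially unlikely when $n=1$, so that $d\le p$. At least $d^{m-d}$ coloured graphs have $k=1$. For large $p$, the inequality $k>p/2$ forces $d-k+1\le2d/3$, so at most $p^p(2d/3)^m$ coloured graphs have $k>p/2$. The ratio is at most $p^{2p}(2/3)^m$. □

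Combining Theorem 3.1 with Proposition 1.1 gives the threshold.

**Corollary 3.3.** *Let $1\le d\le T_p$, and let $n$ be least with $d\le\beta(p,n)$. For all but a proportion $\varepsilon_p$ of the coloured graphs with $p$ vertices and $d$ classes, the score matching threshold equals $n$, and the maximum likelihood estimator exists almost surely from $n$ observations.*

## 4. Few constraints in each row

**Lemma 4.1.** *Let $r\ge1$, and let $M\subseteq\mathrm{Sym}_p$ be spanned by rational matrices, with $\dim M\le T_r$. Suppose its members are supported on a fixed pattern with at most $\Delta$ positions in each row. If $r=1$ or $\Delta\le(r+2)/4$, then $M\cap\mathcal T=0$.*

*Proof.* Work over $\mathbb C$. Consider the pairs $([F],Z)$ in which $[F]\in\mathbb P(M)$ has rank $\ell$, $Z$ is a $p\times r$ matrix, and $Z^{\mathsf T}FZ=0$.

A symmetric matrix of rank $\ell$ has a nonsingular principal $\ell\times\ell$ submatrix, and is a rational function of the corresponding rows. So the possible $[F]$ form a set of dimension less than $\min(\ell\Delta,T_r)$.

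Fix $F$. The columns of $Z$ must span an isotropic subspace of $\mathbb C^p/\ker F$, of some dimension $j\le\min(r,\ell/2)$. Such subspaces form a variety of dimension $j(\ell-j)-T_j$. The corresponding matrices $Z$ therefore have codimension
$$g(j)=(\ell-j)(r-j)+T_j .$$
If $\ell\ge2r-1$, then $g(j)-T_r=(r-j)(2\ell-3j-r-1)/2\ge0$. If $\ell\le2r-2$, then $g$ is decreasing on $[0,\ell/2]$, so
$$g(j)\ge g(\ell/2)=\ell(4r-\ell+2)/8\ge\ell(r+2)/4\ge\ell\Delta .$$

For every $\ell$ the pairs thus form a set of dimension less than $pr$. Hence some real $Z$ of rank $r$ has $Z^{\mathsf T}FZ\ne0$ for all nonzero $F\in M$. Let the columns of $X'$ be a basis of the orthogonal complement of the columns of $Z$. The map $(Y,F)\mapsto X'Y^{\mathsf T}+YX'^{\mathsf T}+F$ has rank $\beta+\dim M$. At the generic matrix $X$ the rank is at least as large, which proves the claim. □

Call an entry *constrained* if it is a non-edge or belongs to a colour class with more than one vertex or edge.

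**Theorem 4.2.** *Suppose each row of the model of a coloured graph has at most $(p-n+2)/4$ constrained entries. Then the model is $n$-estimable if and only if $|\mathcal N|+|\mathcal E|\le\beta(p,n)$. For $n\ge p-1$ no assumption on the rows is needed.*

*Proof.* Necessity is Proposition 1.1, and the case $n=p$ is trivial. Let the model $L$ satisfy the count. Then $L^\perp$ has dimension at least $T_r$ and is supported on the constrained entries. Choose a rational subspace $M\subseteq L^\perp$ of dimension $T_r$. Lemma 4.1 gives $M\oplus\mathcal T=\mathrm{Sym}_p$. A member of $L\cap\mathcal K$ is orthogonal to both summands, so it is zero. □

**Proposition 4.3.** *In the standard configuration, let $p\to\infty$ with $r=o(p)$ and $T_r\le T_p-k-t<T_{r+1}$. Then $\Pr(\nu(\pi_{t+1})>0)\to0$.*

*Proof.* At most $2T_{r+1}$ diagonal entries are constrained. The constrained pairs lie in non-singleton blocks. These blocks cover at most $2T_{r+1}$ points, which form a uniformly random subset of $\Omega$ given their number.

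We may assume $r\ge2$ and pass to a subsequence. If $r$ is bounded, then with probability tending to one every row has at most one constrained entry. If $r\to\infty$, put $j=\lceil r/5\rceil$. The probability that some row has $j$ constrained off-diagonal entries is at most
$$p\binom pj\left(\frac{2T_{r+1}}m\right)^j\le p\,(Cr/p)^j\to0 .$$
(Consider $r\le\sqrt p$ and $r>\sqrt p$ separately.) In both cases Theorem 4.2 applies. □

Lemma 4.1 also describes the sparse members of $\mathcal T$. Say that $F\in\mathcal T$ is *carried by* a nonempty vertex set $I$ if $F=XY^{\mathsf T}+YX^{\mathsf T}$, where the nonzero rows $y_u$ of $Y$ are exactly those with $u\in I$. Let $\partial I$ be the set of pairs joining $I$ to its complement. Such an $F$ vanishes at the pairs disjoint from $I$. It has fewer than $n|I|$ zeros in $\partial I$, because there $F_{uw}=\langle y_u,x_w\rangle$.

**Lemma 4.4.** *Fix $\varepsilon>0$, let $\gamma>0$ be small enough in terms of $\varepsilon$, and let $p$ be large with $n\le(1-\varepsilon)p$. If $0\ne F\in\mathcal T$ is nonzero at no more than $\gamma p^2$ pairs, then $F$ is carried by a set of at most $2\sqrt\gamma\,p$ vertices.*

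*Proof.* Delete the vertices that lie in more than $\sqrt\gamma\,p$ of these pairs. At most $2\sqrt\gamma\,p$ are deleted, and $n+r'$ remain, with $r'\ge\varepsilon p/2$. On the remaining vertices, the support of $F$ together with the diagonal has at most $\sqrt\gamma\,p+1\le r'/4$ positions per row. The symmetric matrices with this pattern have dimension at most $\gamma p^2+p\le T_{r'}$.

By Lemma 4.1, applied to the remaining rows of $X$, the corresponding principal submatrix of $F$ is zero. Write $F=XY^{\mathsf T}+YX^{\mathsf T}$. On the remaining rows, $Y$ agrees with $X$ times a skew-symmetric matrix. Subtracting that product from $Y$ leaves $F$ unchanged and makes those rows zero. □

## 5. Large colour classes

The next two lemmas hold in any configuration. The first shows that a stress is unlikely to exist if all flexes are widely distributed.

**Lemma 5.1.** *Let $g,h\ge1$ be integers, let $\gamma,\rho\in(0,1]$, and suppose $40h/\gamma^2\le q\le b+1$. Call a partition good if:*

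1. *every nonconstant stress differs from each real number on at least $\rho q$ blocks;*
2. *every nonzero $F\in Q^*$ that sums to zero on all but at most $h+1$ blocks has at least $\gamma q$ rich blocks, meaning blocks with at least $g$ points where $F_e\ne0$.*

*Then*
$$\Pr\big(\pi_q\text{ is good and }\nu(\pi_q)>0\big)\le\frac{C}{\gamma^2\sqrt g}+\frac1\rho\left(\frac{Ch}{\gamma\sqrt g}\right)^h .$$

*Proof.* Put $H=\lceil4h/\gamma\rceil$, so that $H+h+1\le\gamma q/4$. We may assume that $g$ exceeds a large multiple of $H^2$, since otherwise the bound exceeds one. For each good partition with $\nu>0$, fix a nonconstant stress $K$. There are two cases.

*Case 1: $K$ takes no value on more than $(1-\gamma/4)q$ blocks.* By (1) there is a nonzero flex. At least $\gamma^2q^2/4$ ordered pairs of labels $(j,l)$ are such that $A_j$ is rich for this flex and $K$ differs on $A_j$ and $A_l$. Let $\pi^-$ be obtained by merging these two blocks into $U$. Then $U$ has at least $g$ points with $v_e\notin B(\pi^-)$, and yet $v_{A_l}\in B(\pi^-)$.

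For a fixed pair $(j,l)$, condition on the other blocks. The set $A_l$ is then a uniform nonempty proper subset of $U$. By Lemma 2.3, applied modulo $B(\pi^-)$, the property just described has probability at most $C/\sqrt g$. Markov's inequality, applied to the number of pairs with this property, gives the first term.

*Case 2: $K$ takes one value on a set $D$ of more than $(1-\gamma/4)q$ labels, and on no others.* Draw labels from $D$ uniformly without replacement: first a sequence $G$ of $h+1$ labels, then a sequence $J$ of $H$ labels. Let $\mathcal F$ be the space of flexes after the blocks of $G$ are merged. By (1), $\dim\mathcal F\ge h$.

While $J$ is drawn we grow $g$ disjoint sets of points, initially empty, so that the evaluations at the points of each set are linearly independent on $\mathcal F$. Before each draw, choose for each set of size less than $h$ a nonzero $F\in\mathcal F$ vanishing on it. If the block drawn is rich for $F$, add to the set a point of that block with $F_e\ne0$. Richness lets us use different points for different sets.

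At each draw, an unfinished set grows with conditional probability at least $\gamma-\gamma/4-\gamma/4=\gamma/2$. It therefore reaches size $h$ with probability at least $1/2$. So with probability at least $1/3$, at least $g/4$ of the sets reach size $h$.

In that event take any label $l\notin D$. Form $\pi^-$ by merging the blocks of $G$ into one block and those of $J\cup\{l\}$ into another block $U$. Every member of $\mathcal F$ is a flex of $\pi^-$, and $K$ shows that splitting $A_l$ from $U$ is idle. Hence:

> $U$ contains at least $g/4$ disjoint $h$-sets, each independent modulo $B(\pi^-)$, and $v_{A_l}\in B(\pi^-)$.

Among all sequences $(G,J,l)$ of distinct labels, the proportion with this property is at least
$$\tfrac13\rho\,(1-\gamma/2)^{H+h+1}\ge\tfrac13\rho\,e^{-7h}.$$

For a fixed sequence, condition on the blocks outside $J\cup\{l\}$. This decides the first half of the property. The labelling of $U$ is a uniform surjection onto $H+1$ labels. When $|U|\ge g/4$, an independent labelling is surjective with probability at least $1/2$. By Lemma 2.3 the property has probability at most $2(4(H+1)/g)^{h/2}$. Markov's inequality gives the second term. □

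**Lemma 5.2.** *Fix a subspace $W\subseteq Q^*$, a subset $\mathcal S\subseteq W$, a set $G$ of labels and a number $z\ge100(\dim W+|G|+1)$. With probability at most $e^{-z/10}$, both of the following hold for $\pi_q$:*

1. *the support of every member of $\mathcal S$ meets at least $z$ blocks;*
2. *some member of $\mathcal S$ sums to zero on every block whose label is outside $G$.*

*Proof.* Pair up the labels outside $G$, omitting at most one, and condition on the unions of the paired blocks. The splits of these unions are independent and uniform. We may assume that the support of every member of $\mathcal S$ meets at least $0.49z$ unions, since otherwise the first property fails.

Reveal the splits one at a time. Let $W'$ consist of the members of $W$ that sum to zero on all unions and on all blocks revealed so far. As long as $W'$ contains some $F\in\mathcal S$, and for at most $\lceil0.49z\rceil$ steps, reveal the split of a new union $U$ that meets the support of $F$.

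At most half of the subsets of $U$ have $F$-sum zero, and these include $\emptyset$ and $U$. So $\dim W'$ falls with conditional probability at least $1/2$. Under the second property the process runs for all its steps with at most $z/100$ falls. Hoeffding's inequality gives the bound. □

**Proposition 5.3.** *In the standard configuration, if $n\le cp$ and $np/6\le q\le b+1$, then $\Pr(\nu(\pi_q)>0)\le C\sqrt{n/p}$.*

*Proof.* Put $\lambda=m/q$. Since $p^2/4\le m\le p^2/2$ and $q\le np$, we have $\lambda\ge p/(4n)$. We check goodness with $h=5$.

By Lemma 2.2(1), a given point lies in a block larger than $4\lambda$ with probability at most $e^{-\lambda}$. So, except with probability $C\lambda^2e^{-\lambda}$, such blocks contain at most $n^2/8$ points. Lemma 2.1 then shows that a nonconstant stress differs from any number on at least $n^2/(32\lambda)$ blocks. This gives the first condition, with $\rho=1/(256\lambda^2)$.

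For the second, let $\gamma_1$ be a small absolute constant, and take $c$ small in terms of $\gamma_1$. Fix a vertex set $I$ of size $1\le i\le2\sqrt{\gamma_1}\,p$. The members of $Q^*$ carried by $I$ lie in a space of dimension at most $ni$. Put
$$z=\min\big(q,\ i(p-i)\big)/200 .$$
Our choice of constants gives $z\ge p/1200$ and $z\ge100(ni+7)$.

By Lemma 2.2(2), the set $\partial I$ meets at least $2z$ blocks, except with probability $e^{-p/2}$. The support of every $F$ carried by $I$ then meets at least $2z-ni\ge z$ blocks. By Lemma 5.2, the probability that some $F$ carried by $I$ sums to zero on all but six blocks is at most
$$e^{-p/2}+q^6e^{-p/12000}.$$
For small $\gamma_1$ there are at most $e^{p/24000}$ sets $I$. So by Lemma 4.4, except with exponentially small probability, every nonzero $F\in Q^*$ that sums to zero on all but six blocks is nonzero at more than $\gamma_1p^2$ points.

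At least $\gamma_1m$ of these points lie in blocks of size at most $4\lambda$. Hence at least $\gamma_1q/8$ blocks contain $\gamma_1\lambda/2$ or more of them. This gives the second condition, with $\gamma=\gamma_1/8$ and $g=\lceil\gamma_1\lambda/2\rceil$.

Lemma 5.1 bounds the remaining probability by $C\lambda^{-1/2}+C\lambda^{2}\lambda^{-5/2}$. □

## 6. Colourings of a fixed graph

**Theorem 6.1.** *Let $2\le n\le p$. Suppose a graph $\Gamma$ on $p$ vertices has at least $(\log p)^6$ edge-disjoint spanning subgraphs that are generically rigid in $\mathbb R^{n-1}$. Give its vertices distinct colours, and let $t\ge1$ satisfy $p+t\le\beta(p,n)$. Among the partitions of $E(\Gamma)$ into $t$ classes, the proportion whose model is not $n$-estimable is at most $C(\log p)^{-1/2}$.*

Garamvölgyi, Jordán, Király and Villányi [7] prove that every $10gs(s+1)$-connected graph has $g$ edge-disjoint spanning subgraphs that are rigid in $\mathbb R^s$. So the theorem covers every $10n(n-1)\lceil(\log p)^6\rceil$-connected graph.

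*Proof.* Let $p$ be large, and let $L_0$ be the space of all diagonal matrices. The adjacency matrix of $\Gamma$ is not in $\mathcal K+L_0$: for $n\ge2$, the sum of the $x_w$ over the neighbours $w$ of a vertex $u$ is not a multiple of $x_u$. Let $Q$ be the quotient of $\mathrm{Sym}_p$ by $\mathcal K$, $L_0$ and the adjacency matrix.

The edges of $\Gamma$ form a configuration in $Q$, with $b=\beta-p-1\ge p-2$. A colouring is a partition into $q=t\le b+1$ blocks, and it is $n$-estimable exactly when $\nu=0$. By the Gross–Sullivant criterion, the edges of a rigid spanning subgraph span $Q$. Choose $s=\lceil(\log p)^6\rceil$ disjoint bases of $Q$ among the edges, and call their union $\Omega_0$.

By Lemma 2.2(3) we may assume $q\ge(b+1)/2$. By Lemma 2.2(1) we may assume that every block has at most $7s$ points of $\Omega_0$. Both assumptions cost $O(e^{-cs})$ in probability.

For $0\ne F\in Q^*$, let $i(F)\ge1$ be the least number of nonzero values that $F$ takes on one of the $s$ bases, counted by points. Put $h=\lceil\log p\rceil$ and $i_0=q/(10^4\log p)$. Fix a subset $I$ of one basis, of size $1\le i\le i_0$. Let $W$ be the $i$-dimensional space of functionals vanishing on the rest of that basis, and let $\mathcal S$ consist of its nonzero members with $i(F)=i$.

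The zero set in $\Omega_0$ of a member of $W$ is determined by at most $i$ of its points, whose evaluations span those of the others on $W$. So the members of $\mathcal S$ have at most $(sb+1)^i$ different supports in $\Omega_0$, each of size at least $si$. Apply Lemma 2.2(2) to these supports, and Lemma 5.2 with $z_i=\min(q,si)/100$. The probability that some nonzero $F$ with $i(F)\le i_0$ sums to zero on all but $h+1$ blocks is at most
$$\sum_{1\le i\le i_0}sb^i\left((sb+1)^ie^{-si}+q^{h+1}e^{-z_i/10}\right)=O(e^{-cs}).$$
Here we used $\log(sb^iq^{h+1})\le2i\log p+O(\log^2p)\le z_i/20$.

Any $F$ with $i(F)>i_0$ is nonzero at $si_0$ or more points of $\Omega_0$. So at least $i_0/14$ blocks contain $si_0/(2q)$ or more of these points. The partition is therefore good with $\gamma$ of order $1/\log p$, with $g$ of order $(\log p)^5$, and trivially with $\rho=1/q$. Lemma 5.1 gives the bound
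$$C(\log p)^{-1/2}+p^2\big(C(\log p)^{-1/2}\big)^{h}=O\big((\log p)^{-1/2}\big).\qquad\square$$

## 7. Colour classes of bounded size

In this section we work in the standard configuration, along a sequence with $p\to\infty$ and $n/p\to\alpha\in(0,1)$.

**Proposition 7.1.** *If $q\le b+1$ and $q/b\to1$, then $\Pr(\nu(\pi_q)>0)\to0$.*

**Block sizes.** We have $m/b\to\lambda=1/(2\alpha-\alpha^2)>1$. Let $(w_s)_{s\ge1}$ be the zero-truncated Poisson distribution of mean $\lambda$. All $w_s$ are positive. The *profile* of a partition is the sequence $(m_s)$ counting its blocks of each size. Its *deviation* is
$$\frac1m\sum_s s\,|m_s-w_sb| .$$
A random partition with a given profile is always chosen uniformly. We write $\approx$ for total variation distance $o(1)$.

**Lemma 7.2.** *Let $q/b\to1$. The deviation of $\pi_q$ tends to zero in probability. For fixed $s_1,\dots,s_u\ge1$, the unlabelled partition conditioned on $|A_1|=s_1,\dots,|A_u|=s_u$ is $\approx\pi_q$.*

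*Proof.* The sizes $|A_j|$ are distributed as independent zero-truncated Poisson variables of mean $m/q$, conditioned on having sum $m$. By the local limit theorem the conditioning event has probability of order $q^{-1/2}$. Hoeffding's inequality gives $m_s/q\to w_s$ in probability for each $s$. Since $\sum sm_s=m$ and $\sum sw_sb=(1+o(1))m$, the deviation tends to zero.

Given the unlabelled partition, the labels are assigned uniformly. So the conditional probability of the prescribed sizes tends in probability to the positive constant $\prod_jw_{s_j}$. Bayes' formula gives the second claim. □

We use this as follows. Prescribe the sizes of boundedly many labelled blocks. Then merge some of them, or split them uniformly into parts of prescribed sizes. The outcome is again a uniform surjection conditioned on boundedly many sizes. So if the outcome has $q'$ blocks, then
$$\text{the outcome is }\approx\pi_{q'}. \tag{3}$$
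The sizes of $A_1$ and $A_2$ are bounded in probability. Hence merging two uniformly chosen blocks of $\pi_q$ also gives a partition $\approx\pi_{q-1}$.

**Lemma 7.3.** *There are $\gamma,\eta>0$ and an integer $\sigma\geq2$, depending only on $\alpha$, with the following property. For large $p$, a random partition with a given profile of deviation at most $\eta$ is, with probability at least $1-e^{-p}$, spread in this sense:*

1. *each nonzero flex is nonzero at no fewer than $\gamma m$ points in blocks of size at most $\sigma$;*
2. *each nonconstant stress differs from any given number at no fewer than $\gamma m$ points in blocks of size at most $\sigma$.*

*Proof.* Put $\varepsilon=(1-\alpha)/8$, and choose $\rho>0$ with $2(2\rho)^\varepsilon\le e^{-2}$. Since $\sum sw_s$ converges, we can choose small $\eta$ and $\gamma_0$ so that any $\gamma_0p^2$ blocks contain at most $\rho m$ points.

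Fix a vertex set $I$ of size $1\le i\le\gamma_0p$. Let $P_I$ consist of $*$ and the pairs meeting $I$, so $|P_I|\le ip$. Reveal the blocks of these points in turn. Each point falls into a block already met with conditional probability at most $2\rho$. The probability of $\varepsilon ip$ or more such repeats is at most $2^{ip}(2\rho)^{\varepsilon ip}\le e^{-2ip}$. So, except with probability $e^{-p}$, for every such $I$ at most $2\varepsilon ip$ points of $P_I$ share a block with another point of $P_I$.

A flex carried by $I$ would vanish outside $P_I$ and be nonzero at no fewer than $i(p-i-n)>2\varepsilon ip$ points. Some block would then contain exactly one point of its support, which is impossible. By Lemma 4.4, every nonzero flex is nonzero on a fixed positive proportion of $\Omega$.

Lemma 2.1 gives the corresponding statement for stresses. Let $2\gamma$ be the smaller of the two proportions. Take $\sigma$ large and decrease $\eta$, so that blocks larger than $\sigma$ contain at most $\gamma m$ points. □

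**From $o(p^2)$ to $O(1)$.** A *packing* is a family of disjoint nonempty sets that does not cover $\Omega$. The uncovered set is its *pool*. Adding the pool as a block gives a partition. For this partition, $\nu$ is the nullity of the list of vectors $v_A$ of the packing, that is, its length minus its rank. We use $\nu$, stresses and flexes for packings in this sense.

**Lemma 7.4.** *For any sequence of profiles with at most $b+1$ blocks, a random partition with that profile has $\mathbb E\nu=o(m)$.*

*Proof.* We first treat packings of singletons, following [14]. Consider the images of the pairs in $\mathrm{Sym}_p/\mathcal K$. As $X$ is generic, their matroid is invariant under permutations of the vertices. Its rank lies between $\beta-p$ and $\beta$; write it as $x_0(m-1)$.

Select each pair independently with probability $x$. Let $f(x)$ be the probability that a given pair $e$ is spanned by the other selected pairs. The expected nullity of the selected set is $(m-1)\int_0^xf$. Taking $x=1$ gives $\int_0^1f=1-x_0$, and so
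$$\int_0^{x_0}f=\int_{x_0}^1(1-f). \tag{4}$$

For the increasing event defining $f$, let $\iota$ be the largest probability that a coordinate is pivotal. Russo's formula says that $f'$ is the sum of these probabilities. Talagrand's inequality for increasing events [16, Corollary 1.3] gives
$$f'\ge cf(1-f)\log(1/\iota).$$
For $p\ge6$, each orbit of the stabiliser of $e$ on the other pairs has size at least $p$, so also $f'\ge p\iota$. Together these give $f'\ge cf(1-f)\log p$, whence $\int_0^1f(1-f)=O(1/\log p)$.

Either $f\le1/2$ on $[0,x_0]$ or $f\ge1/2$ on $[x_0,1]$. In both cases the common value in (4) is at most $2\int_0^1f(1-f)$. So the expected nullity at density $x_0$ is $o(m)$.

Passing to $Q$ and allowing the point $*$ changes nullities by at most $p+1$. Nullity is monotone and changes by at most one when a point is added. It follows that a uniformly random set of at most $b+O(1)$ points has expected nullity $o(m)$ in $Q$.

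Now take a general profile, and fix integers $R$ and $N$. Merge into a pool all blocks larger than $R$, together with $N+R$ further blocks. This lowers $\nu$ by at most $m/R+N+R$. If there are not enough blocks, that number already bounds $\nu$. Add $\tau$ random points of the pool to the packing as singletons, with $\tau$ uniform in $\{0,\dots,N-1\}$. These are the pins.

Replace the other sets of the packing, one at a time, by a random one of their points. At each replacement, condition on all sets except the pins and the set $A$ being replaced. Apply Lemma 2.4 to the points they leave uncovered. Except with probability $R^2/N$, the vector $v_A$ is in the span of the other sets only if every point of $A$ is frozen. So each replacement lowers the expected nullity by at most $R^2/N$.

At the end we have a random packing of at most $b+N$ singletons. Thus $\limsup\mathbb E\nu/m\le1/R+R^2/N$. Let $N\to\infty$ and then $R\to\infty$. □

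The replacement of a set by one of its points did not increase the rank, apart from a small error. We now show that, while a stress exists, replacing a singleton by a pair increases the rank at a definite rate.

**Lemma 7.5.** *If $q\le b+1$ and $q/b\to1$, then*
$$\lim_{a\to\infty}\limsup_{p\to\infty}\Pr(\nu(\pi_q)>a)=0 .$$

*Proof.* By Lemma 7.2 it suffices to prove a tail bound, with constants depending only on $\alpha$, for any given sequence of profiles with at most $b+1$ blocks and deviation $o(1)$. Take $\gamma,\eta,\sigma$ from Lemma 7.3 and put
$$R=\sigma(\sigma+1)+2,\qquad \kappa=\frac{\gamma^2}{16R^2},\qquad N=\left\lceil\frac{6R^2}\kappa\right\rceil,\qquad \theta=\frac{\log2}{N+R+1}.$$

*A path of packings.* Merge $N+R$ singleton blocks into a pool. This lowers $\nu$ by less than $N+R$. Put $M=\lfloor\min(\eta m/5,\ w_2b/2)\rfloor$. For $0\le j\le M$, let $\mathcal P_j$ be a uniformly random packing whose sizes are obtained from the present ones in two steps:

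- replace $M-j$ sets of size two by singletons;
- add $\tau$ singletons, the pins, with $\tau$ uniform in $\{0,\dots,N-1\}$.

Write $\nu_j=\nu(\mathcal P_j)$. It suffices to bound $\nu_M$. For large $p$, each $\mathcal P_j$ has deviation at most $\eta$ and a pool larger than $\sigma$. It has at most $b$ sets, so by (1) it has a nonzero flex whenever $\nu_j>0$.

*Coupling consecutive packings.* Fix $j<M$. First choose a packing $\mathcal P^\circ$ with the sizes of $\mathcal P_j$, omitting the pins, two sets of each size $1,\dots,\sigma$, and one more singleton. List the uncovered points in random order. The first $\tau$ are the pins. Divide the next $R$ into sets $D_s,D'_s$ of size $s$, for $1\le s\le\sigma$, and two points $e,e'$. Adding the pins, all $D_s,D'_s$ and $\{e\}$ gives $\mathcal P_j$. Using $\{e,e'\}$ in place of $\{e\}$ gives $\mathcal P_{j+1}$.

Apply Lemma 2.4 with $B_0$ the span of $\mathcal P^\circ$. Let $\mathcal G$ be the event in its conclusion, so that $\Pr(\mathcal G^c\mid\mathcal P^\circ)\le R^2/N$. Let $\mathcal D$ be the event that $\mathcal G$ holds, $e$ is frozen and $e'$ is not.

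On $\mathcal G$, each set formed from the $R$ points adds one to the nullity exactly when all its points are frozen. Thus $\nu_{j+1}=\nu_j-\mathbf 1_{\mathcal D}$ on $\mathcal G$. In all cases $\nu_{j+1}\le\nu_j+1$.

*The event $\mathcal D$ is not rare.* Let $\mathcal A$ be the event that some stress of $\mathcal P_j$ differs on some $D_s$ from its value on the pool, and some flex of $\mathcal P_j$ is nonzero at a point of some $D'_{s'}$.

On $\mathcal A\cap\mathcal G$, the stress gives a linear relation among the sets of $\mathcal P_j$ that involves $D_s$, so all points of $D_s$ are frozen. The flex vanishes at frozen points, so $D'_{s'}$ has a point that is not frozen. Both kinds therefore occur among the $R$ points. These points are exchangeable given $\mathcal P^\circ$ and the pins, and so
$$\Pr(\mathcal D\mid\mathcal P^\circ)\ge R^{-2}\Pr(\mathcal A\mid\mathcal P^\circ)-1/N. \tag{5}$$

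Let $\mathcal H$ be the event that $\mathcal P_j$ is spread and $\nu_j>0$. On $\mathcal H$, fix a nonconstant stress and a nonzero flex. For some $s\le\sigma$, the stress differs from its value on the pool on a proportion at least $\gamma$ of the sets of size $s$. For some $s'\le\sigma$, the support of the flex meets a proportion at least $\gamma$ of the sets of size $s'$.

Given the unlabelled packing $\mathcal P_j$, the pairs $(D_s,D'_s)$ are independent uniform choices of two distinct sets of size $s$. The number of sets of each such size tends to infinity. Hence, for large $p$,
$$\Pr(\mathcal A\mid\mathcal P_j)\ge\tfrac12\gamma^2\,\mathbf 1_{\mathcal H}. \tag{6}$$

*A moving potential.* Inequalities (5) and (6) condition on different information. We combine them with a weight that is almost a function of either. Put
$$\psi(x)=\frac1{1+e^{-\theta x}},\qquad a_j=a+\frac\kappa4(M-j),\qquad \omega=\psi'\big(\nu(\mathcal P^\circ)-a_j\big).$$
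We have $|(\log\psi')'|\le\theta$, so $\psi'$ varies by a factor of at most two on intervals of length $N+R+1$. Both $\nu_j$ and $\nu_{j+1}$ lie between $\nu(\mathcal P^\circ)$ and $\nu(\mathcal P^\circ)+N+R$. Consequently
$$\psi(\nu_{j+1}-a_{j+1})-\psi(\nu_j-a_j)\le\omega\left(\tfrac12\kappa+2\cdot\mathbf 1_{\mathcal G^c}-\tfrac12\mathbf 1_{\mathcal D}\right). \tag{7}$$
Moreover $\omega$ is within a factor two of $\psi'(\nu_j-a_j)$, which is a function of $\mathcal P_j$. So (6) gives $\mathbb E[\omega\mathbf 1_{\mathcal A}]\ge\frac18\gamma^2\,\mathbb E[\omega\mathbf 1_{\mathcal H}]$.

By (5), the expectation of the right side of (7) is at most
$$\left(\frac\kappa2+\frac{3R^2}N\right)\mathbb E\omega-\kappa\,\mathbb E[\omega\mathbf 1_{\mathcal H}]\le\kappa\,\mathbb E[\omega\mathbf 1_{\mathcal H^c}]\le e^{-p}+e^{-\theta a_j}.$$
The last step uses Lemma 7.3, the bound $\omega\le1$, and the fact that $\omega\le e^{-\theta a_j}$ when $\nu_j=0$. Summing over $j$ gives
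$$\mathbb E\psi(\nu_M-a)\le\mathbb E\psi(\nu_0-a-\kappa M/4)+Me^{-p}+\frac{e^{-\theta a}}{1-e^{-\theta\kappa/4}} .$$
The first term on the right tends to zero by Lemma 7.4, because $M$ has order $m$. Since $\psi(0)=1/2$,
$$\limsup_{p\to\infty}\Pr(\nu_M\ge a)\le\frac{2e^{-\theta a}}{1-e^{-\theta\kappa/4}}.\qquad\square$$

**From $O(1)$ to zero.** Let $q$ be as in Proposition 7.1, and put $\varphi_0=b+2-q\ge1$. By (1), every partition with $q-1$ blocks has $\varphi=\nu+\varphi_0$. To *detach* a point is to make it a singleton block.

**Lemma 7.6.** *For every $\varepsilon>0$ there is an integer $u\geq1$ such that*
$$\limsup_{p\to\infty}\Pr\big(\varphi(\pi_{q-1+u})\ge\varphi_0\big)\le\varepsilon .$$

*Proof.* By Lemma 7.5, choose an integer $a$ with $\limsup\Pr(\nu(\pi_{q-1})>a)\le\varepsilon/2$. Then choose $u$ with $\Pr(\mathrm{Bin}(u,\gamma)\le a)\le\varepsilon/2$.

In $\pi_{q-1}$, detach $u$ independent uniform points in turn. With probability $1-o(1)$ the initial partition is spread. Flexes of a refinement are flexes of the initial partition, so each step lowers $\varphi$ with conditional probability at least $\gamma$ while $\varphi>0$. Hence the outcome has $\varphi<\varphi_0$, except with probability $\varepsilon+o(1)$.

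With probability $1-o(1)$ the chosen points lie in distinct blocks, and the sizes of these blocks are bounded in probability. Conditioning on the sizes and using (3), we see that the outcome is within $o(1)$ of a mixture of the $\pi_{q-1+u'}$ with $0\le u'\le u$. Each of these is within $o(1)$ of a partition obtained from $\pi_{q-1+u}$ by merging blocks. Merging does not decrease $\varphi$, and the claim follows. □

*Proof of Proposition 7.1.* Fix an integer $a\ge1$ and put
$$\Delta_p=\mathbb E\min(\nu(\pi_q),a)-\mathbb E\min(\nu(\pi_{q-1}),a).$$
Let $\pi^-$ be obtained from $\pi_q$ by merging $A_1$ and $A_2$ into $U$. Let $\mathcal I$ be the event that $\nu(\pi_q)\le a$ and the split of $U$ into $A_1,A_2$ is idle. Its indicator is $\min(\nu(\pi_q),a)-\min(\nu(\pi^-),a)$. By Lemma 7.2 and (3), for every fixed $s\ge2$,
$$\Pr(\mathcal I)=\Delta_p+o(1)=\Pr(\mathcal I\mid|U|=s)+o(1). \tag{8}$$

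We bound the left side from below. Suppose $\pi_q$ is spread and has a nonconstant stress. Whichever block has label 1, the stress takes a different value on at least $\gamma m/\sigma$ blocks. Since $q\le m$,
$$\Pr(\mathcal I)\ge\frac\gamma\sigma\Pr(1\le\nu(\pi_q)\le a)-o(1). \tag{9}$$

We bound the right side of (8) from above by taking $s$ large. Fix $\varepsilon>0$, take $u$ from Lemma 7.6, and condition on $|U|=gu$ for a fixed integer $g\ge2$. Divide $U$ at random into $g$ groups of $u$ points.

If all vectors of a group lie in $B(\pi^-)$, then detaching its points from $\pi^-$ leaves $\varphi\ge\varphi_0$. By (3) and Lemma 7.6, this happens for a given group with probability at most $\varepsilon+o(1)$. So, except with probability $2\varepsilon+o(1)$, at least $g/2$ points of $U$ have vectors outside $B(\pi^-)$.

Given $\pi^-$ and $U$, the set $A_1$ is a uniform nonempty proper subset of $U$. Lemma 2.3 therefore yields
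$$\Pr(\mathcal I\mid|U|=gu)\le2\varepsilon+C/\sqrt g+o(1).$$
As $\varepsilon$ and $g$ are arbitrary, (8) and (9) show that $\Pr(1\le\nu(\pi_q)\le a)\to0$. This holds for every $a$, and Lemma 7.5 completes the proof. □

## 8. Verification

The proofs use no computation and have not been checked in a proof assistant. Apart from textbook algebra and probability, Theorems 3.1 and 3.2 rest on one quoted result: Talagrand's inequality, stated in the proof of Lemma 7.4. Corollary 3.3 also uses [6, Propositions 3 and 4], and the necessity of the count in Theorem 4.2 is the second of these. Theorem 6.1 uses the criterion of [8] stated in the introduction, and its formulation by connectivity uses [7].

## 9. Open questions

(1) *Maximum likelihood.* Corollary 3.3 bounds the maximum likelihood threshold only from above. Does equality hold for almost all coloured graphs, as it does for generic subspaces [2]? This requires positive semidefinite stresses on an open set of samples, which our methods do not produce.

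(2) *The rate.* We obtain no explicit rate when $n$ is proportional to $p$. Is the proportion of counterexamples bounded by a negative power of $p$, uniformly in $n$ and $d$?

(3) *Less connected graphs.* Can $(\log p)^6$ in Theorem 6.1 be replaced by any function that tends to infinity?
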